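# When Feedback Comes Too Late: Limits of Sequencing Social Advertisements

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sequences social advertisements often has to serve a user before earlier cascades have finished. Tang (2018) gave a competitive ratio of α/(α+1) for this problem, where α bounds from below the probability that the unfinished cascades reach nobody new. We ask how far this can be improved against the offline optimum with full feedback, when different ads propagate independently. Without cascade feedback, we show that no randomized online policy beats an Airy-function constant ρ = 0.2622…, even on oriented trees. This is tight on networks with at most one path from any user to another. There we give a ρ-competitive policy, while Tang's non-adaptive greedy algorithm has ratio exactly 0.2475…. On general networks, with initial shares observed immediately, his adaptive greedy algorithm has ratio exactly 1/(3−α) for 1/2 ≤ α < 1.

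## Introduction

A social ad earns revenue from the user who shares it and from everyone her share reaches. Tang (2018) combined this effect with the cascade model of ad scanning and analyzed two greedy algorithms. The non-adaptive one, *NG*, is 1/2-competitive against the best non-adaptive allocation. The adaptive one, *AG*, is 1/2-competitive with full feedback and α/(α+1)-competitive with partial feedback.

The last guarantee vanishes as α → 0, and one might hope to replace it by 1/2. Indeed, when actions have independent outcomes, greedy is 1/2-competitive against the adaptive optimum without observing anything (Udwani 2024). Cascades from different seeds, however, use the same edges. We show that this dependence nearly halves the achievable ratio.

Our results, all against the offline optimum with full feedback, are the following.

- Without cascade feedback, no online policy has ratio above
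$$\rho=\frac{2\mathrm{Ai}'(1/4)+\mathrm{Ai}(1/4)}{2\mathrm{Ai}'(1/4)-\mathrm{Ai}(1/4)}=0.2622\ldots,$$
where Ai is the Airy function. The policy may randomize, know the network and use unlimited computation.
- On unique-path networks, a non-adaptive policy attains ρ. The exact ratio of NG on these networks is 0.2475….
- On general networks, the exact ratio of AG is 1/(3−α) for 1/2 ≤ α < 1. For every α > 0 it is at least 1/(2+ln(1/α)).

## Related Work

The scanning model goes back to Craswell et al. (2008) and Kempe and Mahdian (2008). Golovin and Krause (2011) studied influence maximization with full feedback, and Yuan and Tang (2017) with partial feedback. For offline seeding under a cardinality constraint, Chen and Peng (2019) proved an adaptivity gap of at least e/(e−1) by reseeding a path wherever the cascade dies. Our sweep is a tree version of that policy. The closest lower bound is due to de Azevedo and Hennebelle (2026), who raised this gap to (3+√5)/2, which corresponds to a ratio of 0.382. Neither result concerns online arrivals.

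Our arrival sequence uses the triangular pattern of Karp, Vazirani, and Vazirani (1990), as does the conditional 1/2 hardness of Kapralov, Post, and Vondrák (2013). Our policy builds on matching with concave returns (Devanur and Jain 2012; see also Patton 2025) and on polymatroid water levels (Fujishige 1980; Hathcock et al. 2024). Lemma 4 is in the spirit of the capacity estimates of Lyons (1992). The main new steps are Lemmas 2 and 5, which bound influence from above and below through the same Riccati equation.

## Advertising Model and Propagation Model

Advertiser i pays $r_i$ per influenced user. An arriving user u is shown a sequence σ of at most T ads. She shares an ad i that she reads with probability $q_i(u)$, and reads on with probability $c_i(u)$. Let $p_u^i(\sigma)$ be the resulting probability that she shares i and so becomes a *seed* of i.

Each ad has a directed graph $G_i$ on the user set U. Every edge is live with a given probability, independently across edges and ads. A user is influenced by i if a live path leads to her from a seed of i. We write $X\to w$ if a live path leads from X to w.

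**Definition 1** *A network is* unique-path *if each $G_i$ has at most one simple directed path of positive-probability edges from any user to any other.*

Examples are oriented trees, bi-directed trees and one-directional bipartite graphs.

## Problem Statement

The platform knows all parameters except the sequence V of distinct arriving users, which is fixed in advance. It sees at once which ads an arriving user shares.

Edge states are disclosed by a rule that is part of the instance. Based on the observed history, the rule either discloses an edge leaving a user known to be influenced, or waits for the next arrival. With *full feedback*, all such edges are disclosed before each arrival. With *no feedback*, none is disclosed before the campaign ends.

When u arrives, let $\alpha_u$ be the conditional probability that the existing seeds influence nobody beyond the users already known to be influenced. An instance has *parameter α* for a policy if $\alpha_u\ge\alpha$ always holds.

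Let OPT be the largest expected revenue of a policy that knows V and has full feedback. Tang leaves the feedback of the benchmark implicit, but his proof compares against gains under full realizations. A policy is *β-competitive* if its expected revenue ALG is at least β·OPT on every instance.

We will use the following functions of $t\ge0$:
$$h(t)=\mathrm{Ai}(t+1/4),\qquad Y=-\tfrac12-h'/h .$$
Recall that $h>0$, $h'<0$ and $h''=(t+1/4)h$, and that h and h′ decay faster than exponentially. Differentiation gives the first equality below and $(h^2Y')'=-h^2$. Hence
$$Y'=Y^2+Y-t=h(t)^{-2}\int_t^\infty h^2>0. \tag{1}$$
Since $Y>-1/2$, it follows that Y is positive and increases to infinity. Also $\rho=Y(0)/(1+Y(0))$.

## Non-Adaptive Ad Sequencing

### A Hard Instance

Consider a complete binary tree of depth D, whose edges point toward the root and have probability 1/2. The root has M *followers*, each attached by an edge of probability one. We set $r_i=1/M$ and let $M\to\infty$ after fixing all other parameters. Revenue is then the number of ads that reach the root, up to o(1).

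Let $\zeta_k$ be the probability that some node of depth k has a live path to the root. Then $\zeta_0=1$ and $\zeta_{k+1}=\zeta_k-\zeta_k^2/4$. Thus $1/\zeta_{k+1}=1/\zeta_k+1/(4-\zeta_k)$, which gives $\zeta_k\le4/(k+4)$ and $k\zeta_k\to4$. Put $\beta_k=\zeta_k-\zeta_{k+1}$ for $k<D$, and $\beta_D=\zeta_D$.

The *sweep* visits the nodes in a fixed order of decreasing depth. A node is *open* at its turn if neither it nor any node on its path to the root is influenced. The sweep activates each open node and observes the cascade. Let $\xi_v$ be the probability that v is open.

The path of an open node of depth k is unexamined, so it is live with probability $2^{-k}$. After depth k is finished, the root is influenced exactly when some node of that depth has a live path to it. Therefore
$$2^{-k}\sum_{\mathrm{depth}(v)=k}\xi_v=\beta_k. \tag{2}$$

We take T = 1. A *probe at v of strength η* for ad i is a user with $q_i=1$ whose only edge in $G_i$ leads to v and has probability η.

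**Lemma 1** *Fix κ > 1, a depth d and strengths $\eta_v>0$. Suppose that for each v of depth at least d, in sweep order, at least $\kappa K\xi_v/\eta_v$ probes at v of strength $\eta_v$ arrive, all for the same K ads. With full feedback, $K(\zeta_d-o(1))$ of these ads can be brought to the root in expectation, as $K\to\infty$.*

*Proof:* For each ad in which v is open, show that ad to successive probes until v is influenced. With unlimited supply, this performs K independent sweeps, each using $\xi_v/\eta_v$ probes at v in expectation. By the law of large numbers, the actual supply suffices at every node with probability $1-o(1)$. □

We now define the instance. Fix κ > 1 and η > 0 with $-\ln(1-\eta)\le\kappa\eta$. Take K large enough that $n_v=\lceil\kappa K\xi_v/\eta\rceil\le\kappa^2K\xi_v/\eta$ for all v. Split KD ads uniformly at random into blocks $A_1,\dots,A_D$ of size K.

Users arrive in rounds $j=D,D-1,\dots,1$. In round j, for each v of depth at least j in sweep order, $n_v$ probes at v of strength η arrive. They have $q_i=1$ for $i\in A_1\cup\dots\cup A_j$ and $q_i=0$ otherwise.

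The set U contains a separate batch of probes for every possible value of this union, so the network reveals nothing about the blocks. All ads have the same graph, an oriented tree. Using round j for block $A_j$, Lemma 1 gives
$$\mathrm{OPT}\ge K\Big(\sum_{d=1}^D\zeta_d-o(1)\Big). \tag{3}$$

To bound online policies, put $\gamma=\kappa^3$ and $H_{d,k}=\sum_{j=d}^k1/j$, which is zero for $k<d$. Let $F_d$ be the probability that the root is reached when each node of depth k is activated independently with probability $1-e^{-\ell_k}$, where $\ell_k=\gamma\beta_kH_{d,k}$.

**Lemma 2** *For every κ > 1 and integer $N\ge2$ there is $d_0$, independent of D, such that for $d_0\le d<D/N$,*
$$F_d\le\frac{4\gamma}{d}\Big(\rho+\frac{2+\ln N}{N}\Big).$$

*Proof:* By a union bound, activations deeper than Nd contribute at most
$$\sum_{k>Nd}\ell_k=\gamma\sum_{j=d}^D\frac{\zeta_{\max(j,Nd+1)}}{j}\le\frac{4\gamma(2+\ln N)}{Nd}.$$
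Remove them, and let $f_k$ be the probability that a given node of depth k is influenced. Then $f_{Nd+1}=0$ and
$$f_k\le\ell_k+f_{k+1}-f_{k+1}^2/4 .$$

Put $t_k=\ln(k/d)$ and $\bar f_k=4\gamma Y(t_k)/k$. For $d\le k\le Nd$ we have $\ell_k\le4\gamma(t_k+1/d)/k^2$. Uniformly in this range, Taylor expansion and (1) give
$$\bar f_k-\bar f_{k+1}+\frac{\bar f_{k+1}^2}{4}=\frac{4\gamma}{k^2}\Big(t_k+(\gamma-1)Y(t_k)^2+O(1/d)\Big).$$
Since $Y\ge Y(0)>0$, this exceeds $\ell_k$ for large d. For large d we also have $\bar f_k\le1$ for $d\le k\le Nd+1$. As $f-f^2/4$ increases on [0,1], downward induction yields $f_d\le4\gamma Y(0)/d$.

For $k<d$ there are no activations, so $1/f_k\ge1/f_{k+1}+1/4$. Hence
$$f_0\le\frac4d\cdot\frac{\gamma Y(0)}{1+\gamma Y(0)}\le\frac{4\gamma\rho}{d}.\qquad\square$$

**Theorem 1** *With no feedback, no randomized online policy is (ρ+ε)-competitive for any ε > 0. This holds even if T = 1 and all ads have the same oriented tree as their graph.*

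*Proof:* Fix the random bits of the policy. Its decisions in round j depend only on $A_{j+1},\dots,A_D$. Given these blocks, each $A_d$ with $d\le j$ is a uniform K-subset of the remaining jK ads. A uniformly random ad of $A_d$ is therefore shared by at most $n_v/(jK)$ round-j probes at v in expectation.

For this ad, let $\ell_v$ be $-\ln(1-\eta)$ times the total number of probes at v that share it. If v has depth k, then $\mathbb E\ell_v\le\gamma\xi_vH_{d,k}$. Given ℓ, the ad reaches the root with probability
$$1-\mathbb E\exp\Big(-\sum_{v:\,v\to\mathrm{root}}\ell_v\Big).$$
This function of ℓ is increasing, concave and invariant under automorphisms of the binary tree. By Jensen's inequality and (2), its expectation is at most $F_d$. So ALG, averaged over the blocks, is at most $K\sum_dF_d+o(1)$.

Always $F_d\le\zeta_d\le4/d$, so the indices outside the range of Lemma 2 contribute O(1) to $\sum_dF_d$ as $D\to\infty$. Also $\sum_d\zeta_d\sim4\ln D$. By (3), the ratio is in the limit at most $\gamma(\rho+(2+\ln N)/N)$ on average, and hence for some arrival sequence. Take κ close to 1 and N large. □

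In this instance $\alpha_u\ge(1-\eta)^{|V|}$ for every policy. Thus, for each ε, Theorem 1 also holds with partial feedback for all sufficiently small α > 0.

### Algorithm Design

We next attain ρ on unique-path networks. Fix an ad i and a user w, both suppressed in the notation. Put
$$\theta(X)=\Pr[X\to w],\qquad\theta_u=\theta(\{u\}),\qquad U_w=\{u:\theta_u>0\}.$$
The function θ is monotone and submodular. It defines the polymatroid
$$P=\{\mu\in\mathbb R_+^{U_w}:\mu(X)\le\theta(X)\text{ for all }X\}.$$
We write $|\mu|=\mu(U_w)$.

If each u shares i with probability $x_u^i$, her *load* is $m_u=\theta_ux_u^i$. For λ > 0 define
$$L_\lambda(m)=\min_{X\subseteq U_w}\{\lambda\theta(X)+m(U_w\setminus X)\}.$$
Suppose X is a minimizer for (λ,m) and X′ is one for (λ′,m′), where $\lambda'\le\lambda$ and $m'\ge m$. Then
$$\lambda'\big(\theta(X\cup X')-\theta(X')\big)\le\lambda\big(\theta(X)-\theta(X\cap X')\big)\le m'(X\setminus X'),$$
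so $X\cup X'$ is a minimizer for (λ′,m′). Hence there is a largest minimizer $X_\lambda$, which grows with m and shrinks with λ.

Put $R(\lambda)=\theta(X_\lambda)$. As $L_\lambda$ is a minimum of linear functions, $L_\lambda=\int_0^\lambda R$. For the same reason it is concave in m, with right derivative $\mathbf 1[u\notin X_\lambda]$ in $m_u$.

Define
$$g(t)=(1-\rho)^2e^t\frac{h(t)^2}{h(0)^2},\qquad\psi(t)=\frac1\rho\int_0^\infty e^{-s}g(t+s)\,ds .$$
Since $g'=-2Yg$, both functions decrease, and both tend to zero. By (1), $\psi=gY'/\rho$. We obtain
$$\psi(0)=1,\qquad\psi-\psi'=g/\rho. \tag{4}$$
Our policy is greedy with respect to the potential
$$\Phi(x)=\sum_{i,w}r_i\int_0^\infty-\psi'(\lambda)\,L_\lambda(m)\,d\lambda=\sum_{i,w}r_i\int_0^\infty\psi R .$$

> **Algorithm 1** Water-Filling Ad Sequencing
>
> 1: Start with x = 0.
>
> 2: When u arrives, choose a distribution over sequences σ that maximizes Φ(x) after setting $x_u^i=\mathbb E\,p_u^i(\sigma)$ for all i.
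>
> 3: Show u a sequence drawn independently from this distribution.

We analyze only its competitive ratio, not its running time. The first step describes the benchmark, using two observations that also appear in de Azevedo and Hennebelle (2026). Let $o_u^i$ be the probability that u shares i under the optimal policy.

**Lemma 3** *For each (i,w) there is $\mu\in P$ with $\mu_u\le\theta_uo_u^i$, such that $\mathrm{OPT}=\sum_{i,w}r_i|\mu|$.*

*Proof:* Let $\mu_u$ be the probability that w is first influenced by i in the cascade started by u. These events are disjoint and imply $u\to w$, so $\mu\in P$. Such a cascade must reach w through previously uninfluenced users, whose outgoing edges are unexamined. Given the history and that u shares i, this has probability at most $\theta_u$. □

The next lemma is the only place where the unique-path property enters. Let S contain users independently of each other and of the edges. Put $F=\Pr[S\to w]$ and $\delta_u=\Pr[S\not\to w\mid u\to w]$.

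**Lemma 4** *In a unique-path network, if $0\le s<1$ and $\delta_u\le s^2$ for all $u\in X\subseteq U_w$, then $F\ge(1-s)\theta(X)$.*

*Proof:* The paths to w form a tree rooted at w. Attach to each u a new leaf by an edge of probability $\Pr[u\in S]$, and to each $u\in X$ another leaf by an edge of probability one. We may then treat S and X as disjoint deterministic sets of leaves. We use induction on the tree.

For a single leaf, either X is empty, or δ = 1 and the hypothesis fails. Adding an edge from the root to a new root scales F and θ(X) equally and leaves each $\delta_u$ unchanged.

It remains to join two trees at their roots. Let $1-y_j^2$ and $a_j$ be the values of F and θ(X) in tree j, with $y_j\ge0$. Then $F=1-y_1^2y_2^2$. If $y_1^2y_2^2\le s$, we are done. Otherwise $y_1,y_2>s$.

Joining multiplies each $\delta_u$ of the first tree by $y_2^2$, so the induction hypothesis applies there with $s/y_2$. This and the symmetric statement give
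$$1-a_1\ge\frac{y_1^2y_2-s}{y_2-s}>0,\qquad1-a_2\ge\frac{y_1y_2^2-s}{y_1-s}>0 .$$
Expanding shows that
$$\begin{aligned}&(y_1^2y_2-s)(y_1y_2^2-s)(1-s)-(y_1^2y_2^2-s)(y_1-s)(y_2-s)\\&\qquad=s(s+y_1y_2)(1-y_1y_2)(1-y_1)(1-y_2)\ge0 .\end{aligned}$$
Therefore
$$1-\theta(X)=(1-a_1)(1-a_2)\ge\frac{y_1^2y_2^2-s}{1-s}=1-\frac F{1-s}.\qquad\square$$

**Lemma 5** *In a unique-path network, if users are seeds independently with probabilities $x_u^i$, then w is influenced with probability at least $\int_0^\infty gR$.*

*Proof:* Assume $m\ne0$. We split the load into layers, remove it gradually, and integrate the loss.

*Layers.* Let $\lambda_1>\dots>\lambda_n>0$ be the points where $X_\lambda$ changes. Put $\lambda_{n+1}=0$, $W_0=\emptyset$ and $W_j=X_{\lambda_j}$. Then $X_\lambda=W_j$ on $(\lambda_{j+1},\lambda_j]$, and $W_n$ contains the support of m. Both $W_{j-1}$ and $W_j$ are minimizers at $\lambda_j$, so
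$$m(X)\le\lambda_j\big(\theta(W_{j-1}\cup X)-\theta(W_{j-1})\big)\quad\text{for }X\subseteq W_j\setminus W_{j-1},$$
with equality for the whole difference. By submodularity, the vector equal to $m_u/\lambda_j$ on each $W_j\setminus W_{j-1}$, and zero elsewhere, lies in P. Its restriction $\mu^j$ to $W_j$ has total $a_j=\theta(W_j)$. With $\omega_j=\lambda_j-\lambda_{j+1}$, we have $m=\sum_j\omega_j\mu^j$.

*Removal.* For a load m′ define
$$F(m')=1-\mathbb E\exp\Big(-\sum_{u:\,u\to w}m'_u/\theta_u\Big).$$
This is the probability of reaching w from independent seeds with probabilities $1-e^{-m'_u/\theta_u}$. For these seeds, $\partial F/\partial m'_u=\delta_u\in[0,1]$. Since $1-e^{-x}\le x$, it suffices to bound F(m) from below.

For $0\le a\le a_n$ let
$$z(a)=\min\Big\{F\Big(\sum_j\omega_j\nu^j\Big):\nu^j\in P,\ |\nu^j|=\min(a,a_j)\Big\},\qquad\tau(a)=\sum_{j:\,a_j\ge a}\omega_j .$$
Then $z(0)=0$ and $z(a_n)\le F(m)$. A vector in a polymatroid can be decreased, or increased within it to any total up to $\theta(U_w)$. Hence z is Lipschitz.

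Take a minimizer at $a>0$. If $a_j\ge a$, the support of $\nu^j$ has θ-value at least a. By Lemma 4 it contains a user u with $\delta_u\ge(1-z(a)/a)_+^2$. Lowering one such coordinate by a small ε in each of these layers gives a feasible point for $a-\varepsilon$. So almost everywhere
$$z'(a)\ge\tau(a)\,(1-z(a)/a)_+^2. \tag{5}$$

*Integration.* Put $\Gamma(t)=\int_0^tg$, $C=Y/(1+Y)$ and $J=g(1+Y)^2$. The function C increases from ρ to 1. By (1), $J'=-2tJ/(1+Y)$, and J is a constant multiple of $e^t(h/2-h')^2$. So J decreases from 1 to 0.

Define B by $B(0)=0$ and
$$B'=1\text{ on }[0,\rho],\qquad B'(C(t))=J(t),\qquad B'=0\text{ on }[1,\infty).$$
Then B is continuously differentiable, $B'\ge0$ and $B(y)\le y$. Moreover $B(C)-CJ=\Gamma-tg$, since both sides vanish at t = 0 and have derivative $2tYg$. We claim that for all $y,\tau\ge0$,
$$B(y)-yB'(y)+\tau(1-y)_+^2B'(y)\ge\Gamma(\tau). \tag{6}$$
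For $y\le\rho$, the left side is at least $\tau g(0)$. For $y=C(t)$, it equals $\Gamma(t)+(\tau-t)g(t)$. For $y\ge1$, it equals $\Gamma(\infty)$. Each is at least Γ(τ), because Γ is increasing and concave.

By (5) and (6), the function $aB(z(a)/a)$ has derivative at least $\Gamma(\tau(a))$ almost everywhere. It is locally Lipschitz for $a>0$ and lies between 0 and z(a). Thus
$$F(m)\ge z(a_n)\ge\int_0^{a_n}\Gamma(\tau(a))\,da=\int_0^\infty gR .$$
The last step holds because $\lambda\le\tau(a)$ exactly when $a\le R(\lambda)$. □

**Theorem 2** *Algorithm 1 uses no feedback and is ρ-competitive on unique-path networks. Hence ρ is the optimal ratio on these networks when there is no feedback.*

*Proof:* When u is served, Φ is a sum of nondecreasing concave functions of the separate variables $x_i=x_u^i$. Let $D_i^+\le D_i^-$ be their right and left derivatives at the chosen point, with $D_i^-=D_i^+$ if $x_i=0$. The vector $o_i=o_u^i$ is also a feasible choice, so optimality gives
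$$\sum_iD_i^+(o_i-x_i)_+\le\sum_iD_i^-(x_i-o_i)_+ .$$
It follows that $\sum_iD_i^+o_i\le\sum_iD_i^-x_i$. By concavity, the right side is at most the increase of Φ at this step.

From now on, $X_\lambda$ and R refer to the final loads. Since the sets $X_\lambda$ only grow,
$$D_i^+\ge r_i\sum_w\theta_u\int_0^\infty-\psi'(\lambda)\,\mathbf 1[u\notin X_\lambda]\,d\lambda .$$
Summing over u and applying Lemma 3 gives
$$\Phi\ge\sum_{i,w}r_i\int_0^\infty-\psi'(\lambda)\,\mu(U_w\setminus X_\lambda)\,d\lambda\ge\mathrm{OPT}+\sum_{i,w}r_i\int_0^\infty\psi'R .$$
The vector x is determined by V, so the seeds of each ad are independent. By (4) and Lemma 5,
$$\mathrm{OPT}\le\sum_{i,w}r_i\int_0^\infty(\psi-\psi')R=\frac1\rho\sum_{i,w}r_i\int_0^\infty gR\le\frac{\mathrm{ALG}}\rho.\qquad\square$$

### The Greedy Algorithm

NG shows each user the sequence that adds the most expected revenue, using no observations. Let $\rho_0=0.2475\ldots$ be the root in (0,1) of $1/x-x+2\ln x=1$.

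**Theorem 3** *On unique-path networks, the competitive ratio of NG is exactly $\rho_0$.*

*Proof:* Define F and $\delta_u$ from the final seeds of NG. At each user, NG gains at least as much as it would with the probabilities $o_u^i$. Marginal gains decrease over time, so Lemma 3 gives $\mathrm{ALG}\ge\sum_{i,w}r_i\sum_u\mu_u\delta_u$.

By Lemma 4, $\mu(\{u:\delta_u\le s^2\})\le F/(1-s)$. With $s_0=1-\rho_0$,
$$\sum_u\mu_u\delta_u\ge\int_0^{s_0}2s\Big(|\mu|-\frac F{1-s}\Big)ds=s_0^2|\mu|-\Big(\frac{s_0^2}{\rho_0}-1\Big)F .$$
Since $\sum_{i,w}r_iF=\mathrm{ALG}$, summing yields $\mathrm{ALG}\ge\rho_0\mathrm{OPT}$.

For tightness, return to the binary tree. Fix $x\in(\rho_0,1)$ and put $d=\lceil xD\rceil$. If all leaves are active, activating a node v of depth k raises the probability of reaching the root by
$$\Delta_v=2^{-k}(1-\zeta_{D-k})\prod_{j=1}^k\Big(1-\frac{\zeta_{D-j}}2\Big)\le2^{-k}\Big(\frac{\zeta_D}{\zeta_{D-k}}\Big)^2 .$$
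Here we used $1-\zeta/2\le(1-\zeta/4)^2$. Leaves have $\Delta_v=0$. Summing over nodes of depth at least d and using (2),
$$\sum_v\xi_v\Delta_v\le\zeta_D\Big(\int_x^1\frac{(1-y)^2}{y^2}\,dy+o(1)\Big).$$
The integral equals $1/x-x+2\ln x<1$. For large D we can thus choose κ > 1 and $\Delta'_v>\Delta_v$ with $\kappa\sum_v\xi_v\Delta'_v<\zeta_D$.

Let ε be small. The *building sequence* of an ad treats the leaves in order. If activating the next leaf would add b > 0 to the root probability, it sends $l=\lfloor b/\varepsilon\rfloor$ probes to that leaf, with strengths $1/l,1/(l-1),\dots,1$. Each adds $b/l\ge\varepsilon$. The sequence has at least $\zeta_D/\varepsilon-2^D$ users and activates every leaf.

The *sweeping sequence* of a pool of K ads is the sequence of Lemma 1, with $\eta_v=\varepsilon/\Delta'_v$ and $\lceil\kappa K\xi_v/\eta_v\rceil$ probes at v. Each of its users would add less than ε to a built ad. For small ε, it is shorter than K building sequences together.

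Take n pools of K ads. In phase j, the building sequences of pool j arrive. For $j\ge2$, the first users of the phase also form the sweeping sequence of pool j−1. Users share only ads for which they are probes.

For large M, NG always shows the ad being built, and it earns $nK\zeta_D+o(1)$. By Lemma 1, $\mathrm{OPT}\ge(n-1)K(\zeta_d-o(1))$. Since $\zeta_D/\zeta_d\to x$, the ratio can be brought arbitrarily close to $\rho_0$. □

## Adaptive Ad Sequencing with Partial Feedback

AG shows each user the sequence that adds the most expected revenue given the observations. Tang's analysis charges a factor 1/α for the missing information. Independence across ads makes the true cost smaller.

**Theorem 4** *On arbitrary networks with parameter α > 0, AG is $1/(2+\ln(1/\alpha))$-competitive. For $1/2\le\alpha<1$ its ratio is exactly $1/(3-\alpha)$, and this is tight already on unique-path networks.*

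*Proof:* Fix an arrival u. Let $I_i$ be the set eventually influenced by the earlier seeds of i. Let $Z_i$ be $r_i$ times the expected reach of u in $G_i-I_i$, with $Z_i=0$ if $u\in I_i$. Put $\mathrm{val}(Z)=\max_\sigma\sum_ip_u^i(\sigma)Z_i$. Given its observations Ψ, AG gains $\mathrm{val}(\mathbb E[Z\mid\Psi])$ at u.

Complete all cascades of AG, and then run the optimal policy on the same edge states with fresh scanning decisions. Every examined edge leaves a user influenced in one of the two runs, and these users include $I_i$. The expected new revenue at u is therefore at most val(Z). Hence
$$\mathrm{OPT}\le\mathrm{ALG}+\sum_u\mathbb E\,\mathrm{val}(Z). \tag{7}$$

Now condition on Ψ. Undisclosed edges remain independent, so the $Z_i$ are independent. Let $\alpha_i$ be the probability that i spreads no further, so that $\prod_i\alpha_i\ge\alpha$. On that event $Z_i$ takes its largest value. Thus $\chi_i=Z_i/\mathbb EZ_i$, read as 1 if $\mathbb EZ_i=0$, has mean one and lies in $[0,1/\alpha_i]$.

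We have $\mathrm{val}(Z)\le\max(1,\max_i\chi_i)\,\mathrm{val}(\mathbb EZ)$. By convexity, the mean of the first factor is largest when each $\chi_i$ takes only the values 0 and $1/\alpha_i$. Ordering $\alpha_1\le\alpha_2\le\cdots$, it then equals
$$1+\sum_{k\ge1}\prod_{j\le k}(1-\alpha_j).$$
This is at most $1+\sum_k(1-\alpha_k)\le1+\ln(1/\alpha)$. If $\alpha\ge1/2$, the k-th product is at most $(1-\alpha_k)\prod_{j<k}\alpha_j$. These terms telescope, which gives the bound $2-\alpha$. Both guarantees follow from (7).

For tightness, let T = 1 and $r_i=1/M$, with ads $0,\dots,n+1$. The arrivals are $u_0,v_1,u_1,\dots,v_n,u_n$. User $u_k$ has $q_i=1$ for $i\in\{0,k,k+1\}$, user $v_k$ has $q_k=1$, and all other sharing probabilities are zero.

In $G_0$, each $u_k$ has M followers of her own. For $k\ge1$, the graph $G_k$ is
$$v_k\longrightarrow u_{k-1}\xrightarrow{\ 1-\alpha\ }a_k\longrightarrow b_k\longleftarrow u_k ,$$
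where unlabeled edges have probability one. Node $b_k$ has $\lfloor M/\alpha\rfloor$ followers. Node $a_k$ has enough followers to bring their combined number to $\lceil(1+\varepsilon)M/(1-\alpha)\rceil$, which is possible since $\alpha\ge1/2$. The random edge of $G_k$ is withheld until $u_k$ has been served. Subject to this, every edge is disclosed as early as possible.

Let $M\to\infty$. AG shows ad 1 to $u_0$. Inductively, ads 0, k and k+1 are worth 1, 1 and 1+ε at $u_k$, so AG shows k+1. It gains nothing at the $v_k$ and earns $(n+1)(1+\varepsilon)$. Exactly one random edge is pending at each arrival after the first, so the parameter is α.

The benchmark shows k to $v_k$, earning 1+ε in expectation, and observes the random edge. It shows $u_k$ ad k if that edge is blocked and ad 0 otherwise, earning a further $2-\alpha$. So $\mathrm{OPT}\ge n(3-\alpha)$. Let $n\to\infty$ and $\varepsilon\to0$. □

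## Conclusion

Against the full-feedback optimum, no guarantee for social ad sequencing that is independent of α can exceed ρ = 0.2622…. This value is attained on unique-path networks, where non-adaptive greedy falls about six percent short of it. For 1/2 ≤ α < 1, the guarantee of adaptive greedy improves from α/(α+1) to 1/(3−α) and no further. We have not determined whether ρ is attainable on general networks, or the best ratio over all policies at a fixed α in (0,1).
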